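# When Shared Information Hurts: A Lower Bound for Time-Stamped Tidal Water Filling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tidal Water Filling (TWF), due to Goren, Vargaftik and Moses, routes jobs from $M$ dispatchers to $N$ servers and was designed to benefit from queue-length information. For systems in which each dispatcher samples only a fraction $\eta$ of the servers per round, they proposed spreading time-stamped readings through the servers. We prove that this can make TWF worse by an unbounded factor.

We consider splittable dispatching, a constant number of arrivals per round, geometric service with mean below one job per round, and any fixed load $\rho<1$. Let $\Lambda=1/(\eta M)$ be large. If $N\ge\Lambda^{20}$ and $\eta^2N\ge12\ln N$, time-stamped TWF has mean queue length at least $\Lambda^{1-o(1)}$. For $\rho<2/3$ we also prove an upper bound of $O(\Lambda)$. If the dispatchers share nothing, $M$ is large in terms of $\Lambda$, and $N\le M^3$, the mean queue length stays at most $2/(1-\rho)$ for $\exp(M^{1/25})$ rounds from an empty start. For $\rho<1/2$, the gap between the two policies can be polynomial in $N$.

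## 1 Introduction

A large service usually receives its jobs through many dispatchers, which must choose servers without consulting one another. Accurate queue lengths can be harmful in such a system, since dispatchers that see the same short queue may all join it at once. Goren, Vargaftik and Moses [5] traced this herding to policies that ignore the other dispatchers. Their policy, *Tidal Water Filling* (TWF), randomizes its choices so that the jobs of all dispatchers together approximately level the queues.

They also considered partial information. Each dispatcher keeps an array with its latest reading of every queue, and obtains readings by sending jobs and by sampling random servers. Running TWF on this array gives *Local TWF* (L-TWF). In the enhanced policy TWF$^{ts}$, servers keep arrays too, and the two ends of every link merge their arrays by time stamp. Both policies are proved stable in [5]. Simulations there, for unsplittable dispatching, show that TWF improves with more sampling and improves further with merging.

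How far can these findings be strengthened? One would like a theorem saying that merging never hurts TWF, or at least never costs more than a constant factor. We show that there is no such theorem for splittable dispatching, at any load.

The relevant parameter is $\Lambda$, which is essentially the mean time between two samples of the same server. We assume constant arrivals and geometric service with mean below one. For suitably large systems we prove the following.

- When sampling is dense enough to pool all readings in every round, TWF$^{ts}$ has mean queue length at least $\Lambda^{1-o(1)}$. For loads below $2/3$, this exponent is exact (Theorem 1).
- L-TWF has mean queue length at most $2/(1-\rho)$, regardless of $\Lambda$, for superpolynomially many rounds from an empty start (Theorem 2).

The two theorems apply to the same systems. In these systems every dispatcher knows the total number of arrivals exactly, and TWF$^{ts}$ shares its readings without delay. A typical entry is $O(\Lambda)$ rounds old under TWF$^{ts}$ and $\Omega(M)$ rounds old under L-TWF, where $M\gg\Lambda$. **The policy with much fresher information has much longer queues.**

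### 1.1 Related Work

Mitzenmacher [9] showed that greedy use of a common, outdated view can be worse than random routing. The LSQ [12] and LED [13] frameworks prove stability and heavy-traffic results for dispatchers with local views, and report simulations in which less accurate views reduce herding. TWF was designed to remove this effect. Its extension to heterogeneous servers [6] assumes complete information. We know of no earlier lower bound for TWF$^{ts}$, and of no queue-length bound for L-TWF that is independent of the system size.

The closest quantitative result is by van der Boor, Borst and van Leeuwaarden [11]. They study a single dispatcher that increments an estimate for each job and receives asynchronous updates at rate $\delta$. Its estimates grow to order $1/\delta$, and its delay diverges as $\delta\to0$. That growth is forced, because jobs return no information. In our setting every job returns an exact reading, and the same feedback and sampling keep the queues short when readings are not shared.

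The mechanism has qualitative precedents. A learner that avoids an option after a bad observation never corrects that observation, which is the *hot stove effect* of Denrell and March [1]. Zollman [14] showed that communication can make a whole group abandon a good option. Schaerf, Shoham and Tennenholtz [10] found experimentally that naive communication can harm load balancing by learning agents.

## 2 Model

We use an instance of the model of [5], with $M$ dispatchers, $N$ servers and rounds $t=0,1,\dots$. Fix $\rho,\mu\in(0,1)$ and put $\beta=\rho\mu$. Let $Q_n(t)$ be the queue length of server $n$ at the start of round $t$. All queues and array entries are initially zero. A round has four phases.

1. **Arrivals.** Every dispatcher receives exactly $\lambda$ jobs, where $a=M\lambda=\beta N$. TWF's estimate $M\lambda$ of the total is therefore exact.

2. **Dispatching.** Every dispatcher routes its jobs independently, using the splittable TWF probabilities for the array it holds at the start of the round. Server $n$ receives $g_n(t)$ jobs, and is *visited* if $g_n(t)\ge1$. Each dispatcher that sends it a job reads $Q_n(t)$.

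3. **Departures.** We have $Q_n(t+1)=(Q_n(t)+g_n(t)-s_n(t))^+$. The offered services $s_n(t)$ are independent and geometric with mean $\mu$. That is, $\mathbb P(s\ge j)=\sigma^j$ with $\sigma=\mu/(1+\mu)$.

4. **Communication.** Every dispatcher *samples* a uniformly random set of $d=\eta N$ servers and reads their values $Q_n(t+1)$.

Both $\lambda$ and $d$ are positive integers, so $M\le N$.

**The two policies.** Under L-TWF, a dispatcher's array holds its own latest readings. Under TWF$^{ts}$, the two ends of each link also merge their arrays, keeping the newer value of each entry. The order of merges within a phase is not specified in [5]. We let them run to completion, so that the two ends of every link of phase 4 finish with the same array.

**Parameters.** Put $\theta=\eta M$ and $\Lambda=1/\theta$. In each round, a given server is sampled with probability $\vartheta=1-(1-\eta)^M\in[\theta/2,\theta]$. We measure performance by the mean queue length

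$$B(T)=\frac1{NT}\sum_{t<T}\sum_n\mathbb E\,Q_n(t).$$

Up to the factor $N$, this is the quantity bounded in the stability proof of [5]. The ratio $B(T)/\beta$ is the waiting time accumulated per job.

**Conventions.** The positive constants $c,C$ depend only on $\rho,\mu$ and may change from line to line. We always assume that $\Lambda$ exceeds a sufficiently large such constant.

We use the Chernoff and Azuma–Hoeffding inequalities, including their versions for sampling without replacement [7], and two further standard bounds.

- *Freedman [3].* For a martingale with increments bounded by 1, the probability of deviating by $y$ while the predictable variance is at most $v$ is at most $2\exp(-y^2/(2v+2y))$.
- *Le Cam [8].* A sum of independent Bernoulli$(p_i)$ variables is within total variation distance $\sum p_i^2$ of Poisson$(\sum p_i)$.

## 3 Shared Views and Local Views

We first rewrite the TWF probabilities for an integer array $R$. Let $w^\circ$ be the level reached by pouring $a$ units of water on $R$, and let $u$ be the number of entries below it. Definition 1 of [5] sets $p_n=(w^\circ-R_n-1/u)^+/(a-1)$. Every positive $w^\circ-R_n$ is a multiple of $1/u$. Hence $w=w^\circ-1/u$ satisfies

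$$p_n=\frac{(w-R_n)^+}{a-1},\qquad \sum_n(w-R_n)^+=a-1. \tag{1}$$

We call $w$ the *level* of the array and $(w-R_n)^+$ the *depth* of server $n$.

Informally, the two policies differ as follows. A server that is read above the level receives no more jobs from anyone who holds that reading. If the reading is shared, everyone abandons the server, and it drains unobserved. The remaining servers become overloaded and the level rises. Some of them overshoot the new level, and the process repeats until sampling can compensate. If readings are private, different dispatchers abandon different servers, and their errors average out.

**Theorem 1.** *Suppose that $N\ge\Lambda^{20}$ and $\eta^2N\ge12\ln N$. Under TWF$^{ts}$:*

*(a) $B(T)\ge\Lambda\exp(-C\sqrt{\ln\Lambda}\,\ln\ln\Lambda)$ for every $T\ge\Lambda^3$.*

*(b) If $\rho<2/3$, then $B(T)\le C\Lambda$ for every $T$.*

**Theorem 2.** *There is $M_0=M_0(\Lambda,\rho,\mu)$ such that, if $M\ge M_0$ and $N\le M^3$, then L-TWF satisfies*

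$$B(T)\le\frac2{1-\rho}\qquad\text{for every }T\le\exp(M^{1/25}).$$

*If $\rho<1/2$, one may take $M_0=\Lambda^{21}$.*

**Example 1.** Let $\rho\mu$ be rational and let $\Lambda$ be a large multiple of its denominator. Take $M$ to be a sufficiently large multiple of $\Lambda$, and set $N=M^3$ and $\eta=1/(\Lambda M)$. Both theorems apply. Merging multiplies $B(T)$ by at least $\Lambda^{1-o(1)}$ for all $\Lambda^3\le T\le\exp(M^{1/25})$.

**Example 2.** If in addition $\rho<1/2$, we may take $M=\Lambda^{21}$ and $N=\Lambda^{45}$. Over the same range of horizons, $B(T)$ is $N^{1/45+o(1)}$ with merging and at most 4 without it.

## 4 Tidal Water Filling with Time Stamps

Let $R_n(t)$ be the latest reading of server $n$ made by any dispatcher before round $t$, or 0 if there is none. Let $R_n^+(t)$ be the latest reading just after phase 2 of round $t$, and let $w(t)$ be the level of $R(t)$.

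Call round $t$ *pooled* if $t=0$ or if every two dispatchers sampled a common server in round $t-1$. In a pooled round, all dispatchers use $R(t)$. A round fails to be pooled with probability at most $M^2e^{-\eta^2N}\le N^{-10}$, and this event depends only on the samples of the preceding round.

We use the parameters

$$\varepsilon=\frac{1-\mu}4,\quad H=\Big\lfloor\frac{\varepsilon\beta\Lambda}4\Big\rfloor,\quad L=\lceil\log_2\Lambda\rceil,\quad x=\lceil\sqrt{\ln\Lambda}\rceil,$$

$$z=e^{2x},\qquad \Gamma=6xz^2(8L/\sigma)^x,\qquad k^*=\lfloor\Lambda/\Gamma^2\rfloor.$$

Note that $\theta H\le1$, $z^x\ge\Lambda^2$ and $\ln\Gamma=O(\sqrt{\ln\Lambda}\ln\ln\Lambda)$. We will show that once the level exceeds an integer $k\le k^*$, it exceeds $k+1$ within $H$ rounds. The level may oscillate in between, so we first study one server under an arbitrary sequence of levels.

### 4.1 A Single Server

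Fix numbers $w_1,\dots,w_H$. The *single-server process* has a state $(R,Q)$ with an arbitrary initial distribution on $\{0,1,\dots,\infty\}^2$. In round $t$ it performs three steps.

1. Draw $g\sim\text{Poisson}(D(t))$, where $D(t)=(w_t-R)^+$. If $g\ge1$, there is a visit, which sets $R\leftarrow Q$. Call the resulting entry $R^+(t)$.
2. Set $Q\leftarrow(Q+g-s)^+$.
3. With probability $\vartheta$ there is a sample, which sets $R\leftarrow Q$.

A *contact* is a visit or a sample.

**Lemma 1.** *Let $0\le k\le k^*$ be an integer, and let $w_1,\dots,w_H\le k+1$. The following inequalities cannot both hold for all $t\le H$:*

$$\mathbb E\,D(t)\ge(1-\varepsilon)\beta,\qquad \mathbb P(R^+(t)<k)\le(1+\varepsilon)\beta. \tag{2}$$

*Proof.* Suppose that they do. Let $F_j$ be the expected number of visits that read at least $j$. After a visit reads at least $k+1$, there is no further visit until a sample occurs. Hence

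$$F_{k+1}\le1+\theta H\le2. \tag{3}$$

First let $k=0$. By (2), $w_t\ge\beta/2$, and each round has a visit with probability at least $\beta/4$. Suppose that a visit in round $t<H$ reads 0. With probability at least $(1-\sigma)(1-\theta)\beta/4$, round $t$ has no service and no sample, and round $t+1$ has a visit. That visit reads at least 1. Thus $F_1\ge cH$, contradicting (3).

Now let $k\ge1$. We use the Poisson tail bound $\mathbb P(g\ge i)\le2^{-i}$, valid for $i\ge6D$.

**Many visits read at least $k$.** A *spell* is a maximal run of rounds with $R^+(t)<k$. Between two spells there is a sample or a visit reading at least $k$. The expected number of spells is therefore at most $F_k+2$.

The last visit of a spell reads less than $k$. So the jobs received earlier in the spell number at most $k$ plus the service offered during the spell. By (2), the expected service offered in all spells is at most $\mu(1+\varepsilon)\beta H\le(1-3\varepsilon)\beta H$.

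Every other job arrives at the last visit of a spell or at a visit reading at least $k$. With $G=6(k+1)+L$, the tail bound gives $\sum_t\mathbb E(g(t)-G)^+\le1$. Counting all jobs, we obtain

$$(1-\varepsilon)\beta H\le(1-3\varepsilon)\beta H+(k+2G)(F_k+2)+1.$$

Consequently,

$$F_k+2\ge\frac{c\Lambda}{k+L}. \tag{4}$$

**Readings after a fast visit.** Put $\delta=\sigma/(4z)$. Call a visit *fast* if $D(t)\ge\delta$, and *slow* otherwise. Call a round *marked* if the last contact before it was a fast visit. Round 1 is unmarked. Let $V_j$ be the expected number of visits in marked rounds that read at least $j$.

Each such visit is the next contact after a unique fast visit. Condition on the past at a round $u$ with $D=D(u)\ge\delta$ and $Q(u)=q$. If $g=g(u)\ge1$, the entry equals $q$ until the next contact. Hence the time and type of that contact, and the service $S$ offered until then, have a joint law that does not depend on the value of $g$. The contact reads $(q+g-S)^+$. For $j\ge1$, this is at least $j$ exactly when $g\ge i$, where $i=j-q+S$.

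We claim that

$$\mathbb P(g\ge\max(i,1))\le\frac{2L}{\delta}\,\mathbb P(g\ge\max(i+1,1))+\frac1\Lambda.$$

For $i\le0$ the two probabilities are equal. For $1\le i\le6D+L$ their ratio is at most $1+(i+1)/D\le2L/\delta$. For larger $i$ the first is at most $2^{-L}$.

Summing over $u$ gives $V_j+1\le(2L/\delta)(V_{j+1}+1)$. By (3),

$$V_j\le3(8Lz/\sigma)^{k+1-j}\qquad(1\le j\le k). \tag{5}$$

**Slow visits rarely raise the queue.** Put $\varphi(q)=z^{\min(q,k)-k}\le1$. Let $\Phi(t)=\varphi(Q(t))$ in unmarked rounds, and $\Phi(t)=0$ in marked rounds. Samples add at most $\theta$ per round to $\mathbb E\,\Phi$. We now bound the other changes.

In an unmarked round, let $g'=g$ if $D(t)<\delta$, and $g'=0$ otherwise. Unless there is a sample, $\Phi(t+1)\le\varphi((Q+g'-s)^+)$. We have $\mathbb E z^{g'}\le e^{\sigma/4}$ and $\mathbb E z^{-s}\le e^{-\sigma/2}$. For $Q\le k$, this gives

$$\mathbb E\,\varphi((Q+g'-s)^+)\le z^{-k}+e^{-\sigma/4}\varphi(Q).$$

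For $Q>k$, the value of $\varphi$ cannot increase. The drift in an unmarked round is thus at most $z^{-k}-c\,\mathbf 1\{Q=k\}$.

In a marked round, only a slow visit can make $\Phi$ positive. Given a slow visit, $g$ is stochastically at most $1+\text{Poisson}(\delta)$. A slow visit that reads $y$ therefore adds at most $2z^{\min(y,k)+1-k}$ in expectation. Let $y_0=(k-x)^+$. There are at most $\delta H$ slow visits in expectation, so those with $y\le y_0$ add at most $Hz^{-\min(k,x)}$ in total. By (5), the others add at most

$$2\sum_{j=y_0+1}^k z^{j+1-k}V_j\le\Gamma.$$

Summing the drifts, the expected number of unmarked rounds with $Q=k$ is at most $C(\Gamma+\Lambda z^{-\min(k,x)})$. A visit that reads at least $k$ occurs in such a round, or is counted by $V_k\le\Gamma$, or is counted by $F_{k+1}\le2$. Together with (4), this yields

$$\frac{\Lambda}{k+L}\le C\big(\Gamma+\Lambda z^{-\min(k,x)}\big).$$

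Now $(k+L)z^{-\min(k,x)}\le\max\{(x+L)/z,\,2/\Lambda\}$, which tends to 0 as $\Lambda\to\infty$. Hence $k+L\ge c\Lambda/\Gamma$, contradicting $k\le\Lambda/\Gamma^2$. ∎

### 4.2 The Rising Level

**Lemma 2.** *Let $0\le k\le k^*$ be an integer. Condition on any history in which round $t_0$ is pooled and $w(t_0)>k$. With probability at least $1-N^{-9}$, the following hold.*

*(i) Rounds $t_0+1,\dots,t_0+H$ are pooled.*

*(ii) For $t_0\le t\le t_0+H$, at most $(1+\varepsilon/2)\beta N$ servers have $R_n^+(t)<k$.*

*(iii) $w(t)>k+1$ for some $t_0<t\le t_0+H$.*

*Proof.* Statement (i) fails with probability at most $HN^{-10}$. We may therefore analyze the system in which all dispatchers always use $R(t)$. Every further exceptional event below has probability at most $\exp(-N^{c})$.

For (ii), suppose that $w(t)>k$ and that $A$ entries of $R(t)$ are below $k$. Each has depth greater than 1. By (1), the number of jobs sent to the other servers is binomial with mean at most $a-A$. Outside an exceptional event, at most $a+N^{2/3}$ servers then have $R_n^+(t)<k$.

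If instead $w(t)\le k$, no server with entry at least $k$ is visited. The count then exceeds its previous value by at most $\theta N$, the number of samples in a round. It is therefore always at most $a+N^{2/3}+\theta HN\le(1+\varepsilon/2)\beta N$.

For (iii), follow the system from round $t_0+1$ until the window ends or the level exceeds $k+1$. Put $J=N^{1/8}$. During this time the arrivals to a server are dominated by a binomial variable with mean at most $2\Lambda^2\le2N^{1/10}$. Outside an exceptional event, no server receives $J$ jobs or is offered $J/2$ units of service.

We may thus replace every initial queue length above $J$ by $\infty$, and cap all entries at $k+1$, without changing the routing. All pairs $(R_n,Q_n)$ then remain in a fixed set of at most $N^{1/5}$ states. Let $m_t$ be their empirical distribution. Let $\mathsf K_w$ be the transition kernel of the single-server process at level $w$, with capped entries.

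By Le Cam's bound, the conditional law of each server's next state is within $C\Lambda^2/N$ of the one given by $\mathsf K_{w(t)}$. The number of servers in a given next state depends on at most $3N$ random choices, namely the job destinations, the services and the sample draws. Changing one choice changes this number by at most 2. By Azuma–Hoeffding, it is within $N^{3/5}$ of its conditional mean outside an exceptional event. Therefore

$$\|m_{t+1}-m_t\mathsf K_{w(t)}\|_1\le3N^{-1/5}. \tag{6}$$

Suppose that (ii) and (6) hold but (iii) fails. Regard the realized levels as a fixed sequence, and run the single-server process from $m_{t_0+1}$. Markov kernels do not expand $\ell_1$ distances, so its law stays within $3\Lambda N^{-1/5}$ of $m_t$. This is a deterministic consequence of (6), and needs no independence between the levels and the servers.

Under $m_t$ the mean depth is $(a-1)/N$, and all depths are at most $\Lambda$. Since $\Lambda^2N^{-1/5}\le N^{-1/10}$, the first inequality of (2) holds. In both processes, $R^+(t)$ and $R(t+1)$ differ on mass at most $\theta$, so (ii) gives the second inequality. This contradicts Lemma 1. ∎

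*Proof of Theorem 1(a).* Fix $t\ge\Lambda^2$ and put $t_0=t-(k^*+1)H\ge0$. Take a union bound over all starting rounds in $[t_0,t]$ and all $k\le k^*$. With probability at least $1-1/N$, round $t_0$ is pooled and the conclusions of Lemma 2 hold whenever its hypothesis does.

Since $w(t_0)>0$, we then obtain pooled rounds $t_0<t_1<\cdots$, at most $H$ apart, with $w(t_i)>\min(i,k^*)$. The last $t_i\le t$ has $i\ge k^*$. Write $k=k^*$, and call server $n$ *low* in round $t$ if $R_n^+(t)<k$. By Lemma 2(ii), the expected number of low servers is at most $(1+\varepsilon)\beta N$.

For $T\ge\Lambda^3$, the expected number of jobs completed by low servers in the first $T$ rounds is thus at most

$$\mu(1+\varepsilon)aT+N\Lambda^2\le(1-2\varepsilon)aT.$$

In expectation, at least $2\varepsilon aT$ jobs are therefore completed by other servers or remain at time $T$. We bound both groups in terms of $B(T)$.

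Let jobs leave one at a time, and define the *height* of a completion as the queue length just before it. After a contact that reads at least $k$, the queue descends from at least $k$, with no further arrivals until the next contact. So at least half of the completions at servers that are not low have height above $k/2$. By Markov's inequality, the expected number of completions of such height in round $t$ is at most $(2/k)(\sum_n\mathbb E Q_n(t)+a)$. The first group thus has expected size at most $(4/k)(NT\,B(T)+aT)$.

The total queue length grows by at most $a$ per round. Averaging over the last $\lfloor\varepsilon T\rfloor$ rounds bounds the second group by $2N\,B(T)/\varepsilon+\varepsilon aT$. Altogether,

$$\varepsilon\beta\le\Big(\frac4k+\frac2{\varepsilon T}\Big)B(T)+\frac{4\beta}k.$$

Hence $B(T)\ge ck^*$. ∎

### 4.3 The Upper Bound

*Proof of Theorem 1(b).* As in [5], squaring the queue recursion and summing over rounds gives

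$$2\mu NT\,B(T)\le\sum_{t<T}\sum_n\mathbb E\big[2Q_n(t)g_n(t)+g_n(t)^2+s_n(t)^2\big].$$

Let $g_n^-(t)$ be the number of jobs received at the last visit before round $t$, or 0 if there is none. Then $Q_n(t)\le R_n(t)+g_n^-(t)$. Also $\sum_{t<T}g_n^-(t)g_n(t)\le\sum_{t<T}g_n(t)^2$, because the left side sums products of consecutive nonzero terms. It follows that

$$2\mu NT\,B(T)\le\sum_{t<T}\mathbb E\,Y(t)+CNT,\qquad Y(t)=\sum_n\big(2R_n(t)g_n(t)+3g_n(t)^2\big).$$

Consider a pooled round with level $w$ and depths $D_n\le w$. By (1), $Nw\le\sum_nR_n+N$. The conditional mean of $Y(t)$ is

$$2a\Big(w-\sum_np_nD_n\Big)+3a\Big(1+\sum_np_nD_n\Big)\le3a(w+1)\le3\beta\Big(\sum_nR_n+2N\Big).$$

In any other round, $Y(t)\le2a\sum_nR_n+3a^2$.

Let $S_n(t)$ be the service offered to server $n$ since its last sample before round $t-1$, or since the start if there is none. Then $R_n(t)\le Q_n(t)+S_n(t)$ and $\mathbb E S_n(t)\le\mu/\vartheta\le2\Lambda$. The sum $Q_n(t)+S_n(t)$ is independent of whether round $t$ is pooled. Therefore

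$$2\mu B(T)\le(3\rho\mu+2N^{-9})(B(T)+2\Lambda)+C.$$

For $\rho<2/3$, this gives $B(T)\le C\Lambda$. ∎

## 5 Local Tidal Water Filling

We show that under L-TWF every server receives jobs at nearly the same rate. The arrays are far from accurate, and their contents affect which entries get refreshed. We therefore approximate their evolution by a deterministic recursion, and prove that this recursion keeps the rates balanced. Throughout this section, $M\ge\Lambda^{21}$ and $N\le M^3$.

### 5.1 The Evolution of the Arrays

Let $\pi_r$ be the stationary law of one queue with Poisson$(r)$ arrivals, where $r\le\bar r=(1+\rho)\mu/2$. Appendix A derives the formula

$$\pi_r=\Big(1-\frac r\mu\Big)\sum_{i\ge0}f_r^{*i},\qquad f_r(j)=\frac{\mathbb P(\text{Poisson}(r)\ge j)}\mu\quad(j\ge1), \tag{7}$$

where $*$ denotes convolution. The law $\pi_r$ has exponential tails, increases stochastically with $r$, and has two bounded $\ell_1$ derivatives in $r$.

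Choose an integer $K\ge5$ with $K=O(\ln\Lambda)$ and $\pi_{\bar r}([K-4,\infty))\le\theta/8$. From now on, we identify all values at least $K$ with $K$, both in the arrays and in $\pi_r$. This does not affect routing while the levels are at most $K$. We write $\kappa$ for any bound of the form $CK^C$, and $\|\cdot\|$ for the $\ell_1$ norm on $\mathbb R^{\{0,\dots,K\}}$.

Put $b=(a-1)/N$. Let $\mathsf D_w$ be the diagonal matrix with entries $(w-q)^+$, and let $\langle v\rangle$ be the sum of the coordinates of $v$. For a distribution $\nu$, define $w(\nu)\le K+1$ by $\langle\mathsf D_{w(\nu)}\nu\rangle=b$. The function $w\mapsto\langle\mathsf D_w\nu\rangle$ is convex and vanishes at 0. Its slope beyond $w(\nu)$ is therefore at least $b/(K+1)$, which gives

$$|w(\nu)-w(\tilde\nu)|\le\kappa\|\nu-\tilde\nu\|. \tag{8}$$

Represent the entry of dispatcher $m$ for server $n$ by the unit vector $X_{mn}=\mathbf 1_q$ when its value is $q$. Define the levels, depths and rates by

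$$w_m=w(\operatorname{avg}_nX_{mn}),\qquad D_{mn}=\langle\mathsf D_{w_m}X_{mn}\rangle,\qquad r_n=\operatorname{avg}_mD_{mn}.$$

Then $\operatorname{avg}_nD_{mn}=\operatorname{avg}_nr_n=b$. Server $n$ receives $r_na/(a-1)$ jobs in expectation.

For an array $Z$ of vectors, we use the seminorms

$$\|Z\|_{\rm row}=\max_m\|\operatorname{avg}_nZ_{mn}\|,\qquad \|Z\|_{\rm col}=\max_n\|\operatorname{avg}_mZ_{mn}\|,$$

and the cut norm of Frieze and Kannan [4],

$$\|Z\|_\square=\max_{|u_m|,|v_n|\le1}\|\operatorname{avg}_{m,n}u_mv_nZ_{mn}\|.$$

Divide time into blocks of $\tau=\lceil M^{2/3}\rceil$ rounds. Put $h=\tau/M$, $\xi=M^{1/20}$ and $\zeta=M^{-1/4}$. Within a block the arrays barely change, while the queues have time to mix. Appendix B proves the following.

**Lemma 3.** *Suppose that a block starts with $w_m\le K-3$, $r_n\le b+\theta/2$ and $Q_n\le\xi$ for all $m,n$. With probability at least $1-e^{-c\xi}$, we have $w_m\le K$ and $r_n\le b+3\theta/4$ throughout the block, and the final array $X'$ satisfies*

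$$X'_{mn}=X_{mn}+h\big[(D_{mn}+\theta)\pi_{r_n}-(\mathsf D_{w_m}+\theta)X_{mn}+E_{mn}\big], \tag{9}$$

*where $\|E\|_{\rm row},\|E\|_{\rm col},\|E\|_\square\le\zeta$. The quantities $X,D,r,w$ in (9) are taken at the start of the block.*

### 5.2 Stability of the Balanced Solution

We compare the arrays with the sequence of distributions

$$\nu_0=\mathbf 1_0,\qquad \nu_{i+1}=\Psi(\nu_i),\qquad \Psi(\nu)=\nu+h\big[(b+\theta)\pi_b-(\mathsf D_{w(\nu)}+\theta)\nu\big].$$

The map $\Psi$ is a contraction:

$$\|\Psi(\nu)-\Psi(\tilde\nu)\|\le(1-h\theta)\|\nu-\tilde\nu\|. \tag{10}$$

To see this, let $v=\nu-\tilde\nu$, and let $w,\tilde w$ be the two levels. The difference on the left is $(I-h\theta-h\mathsf D_{\tilde w})v-h(\mathsf D_w-\mathsf D_{\tilde w})\nu$. Its first term has norm $(1-h\theta)\|v\|-h\|\mathsf D_{\tilde w}v\|$. The coordinates of $(\mathsf D_w-\mathsf D_{\tilde w})\nu$ have a common sign and sum to $-\langle\mathsf D_{\tilde w}v\rangle$. So the second term has norm at most $h\|\mathsf D_{\tilde w}v\|$.

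An imbalance at one server also changes the readings of that server. To first order, this feedback is described by

$$A_wv=\gamma\langle\mathsf D_wv\rangle-(\mathsf D_w+\theta)v,\qquad \gamma=\partial_r\big[(r+\theta)\pi_r\big]\Big|_{r=b}.$$

Since $\langle\gamma\rangle=1$, the matrix $A_w$ preserves the space of vectors with sum zero. We take operator norms on this space.

**Lemma 4.** *There is $U_0=U_0(\Lambda,\rho,\mu)$ such that, for $M$ sufficiently large in terms of $\Lambda,\rho,\mu$ and for every $j$,*

$$h\sum_{i=0}^{j}\big\|(I+hA_{w(\nu_j)})\cdots(I+hA_{w(\nu_{i+1})})\big\|\le U_0.$$

*If $\rho<1/2$, this holds with $U_0=\Lambda$ whenever $M\ge\Lambda^{21}$.*

*Proof.* Suppose that $\rho<1/2$. Then $2b+\theta<\mu$, so $(r+\theta)(1-r/\mu)$ is increasing at $r=b$. By (7), $\gamma\ge0$. Each factor is then a nonnegative matrix with column sums $1-h\theta$, and the claim follows.

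For general $\rho$, stochastic monotonicity still shows that the tail sums $\gamma_{\ge q}$ are nonnegative. We claim that for every $w\in[0,K+1]$, all eigenvalues of $A_w$ have real part at most $-\theta$.

Suppose that $\omega-\theta$ is an eigenvalue with $\operatorname{Re}\omega>0$, and put $d_q=(w-q)^+$. The eigenvector is proportional to $(\gamma_q/(\omega+d_q))_q$, and its coordinates sum to zero. Summation by parts gives

$$0=\frac1{\omega+d_0}+\sum_{q=1}^K\gamma_{\ge q}\int_{d_q}^{d_{q-1}}\frac{dy}{(\omega+y)^2}.$$

If $\omega$ is real, the right side is positive. If $\operatorname{Im}\omega>0$, it has negative imaginary part, and the case $\operatorname{Im}\omega<0$ is symmetric. This proves the claim.

For fixed $\Lambda$, the matrices $A_w$ with $w\in[0,K+1]$ and $b\in[\beta/2,\beta]$ form a compact family. Hence there is $s_0$ with $\|e^{s_0A_w}\|\le1/4$ for all of them.

By (10), $\|\nu_{i+1}-\nu_i\|\le4h(1-h\theta)^i$. By (8), the total variation of $w(\nu_i)$ after step $s/h$ is therefore at most $\kappa\Lambda e^{-\theta s}$. Choose $s_1$ large and then $h$ small, both in terms of $\Lambda,\rho,\mu$. After step $s_1/h$, every product of $\lceil s_0/h\rceil$ consecutive factors is within $1/4$ of some $e^{s_0A_w}$, and so has norm at most $1/2$. Any product of at most $(s_0+s_1)/h+2$ factors is bounded independently of $h$. Summing a geometric series completes the proof. ∎

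**Lemma 5.** *There is $M_0$, equal to $\Lambda^{21}$ when $\rho<1/2$, with the following property. If $M\ge M_0$ and (9) holds, with its error bounds, in each of the first $i$ blocks, then at their end $w_m\le K-3$ and $|r_n-b|\le\theta/2$ for all $m,n$.*

*Proof.* We use induction on $i$. At a block boundary, write $\nu=\nu_i$, $w=w(\nu)$ and $Z_{mn}=X_{mn}-\nu$. Define

$$e_{\rm r}=\operatorname{avg}_m\|\operatorname{avg}_nZ_{mn}\|,\qquad e_{\rm c}=\|Z\|_{\rm col},\qquad e_\square=\|Z\|_\square,\qquad e=e_{\rm r}+e_{\rm c}.$$

All four are initially zero. Primes denote values one block later. By (8), $\operatorname{avg}_m|w_m-w|\le\kappa e_{\rm r}$. With $y_n=\operatorname{avg}_mZ_{mn}$, we therefore have

$$r_n-b=\langle\mathsf D_wy_n\rangle+O(\kappa e_{\rm r}),\qquad |r_n-b|\le\kappa e. \tag{11}$$

**Columns.** Average (9) over $m$, and expand $(r+\theta)\pi_r$ around $r=b$. By (11),

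$$y_n'=(I+hA_w)y_n+h\,O\big(\kappa(e_{\rm r}+e^2+\zeta)\big). \tag{12}$$

The error term has sum zero, since the other terms do.

**Cuts.** In (9), replace $r_n$ by $b$ and every occurrence of $w_m$, including the one in $D_{mn}$, by $w$. This changes the entries by at most $h\kappa e$ on average. The remaining linear map sends $Z_{mn}$ to $Z_{mn}+h[\pi_b\langle\mathsf D_wZ_{mn}\rangle-(\mathsf D_w+\theta)Z_{mn}]$. It is the same for all $m,n$, and it is nonnegative with column sums $1-h\theta$. Hence

$$e_\square'\le(1-h\theta)e_\square+h\kappa(e+\zeta). \tag{13}$$

**Rows.** Write $\dot\pi_b$ for the derivative of $\pi_r$ at $b$. Since $\operatorname{avg}_n(r_n-b)=0$, Taylor expansion gives

$$\operatorname{avg}_n(D_{mn}+\theta)\pi_{r_n}=(b+\theta)\pi_b+\dot\pi_b\big\langle\mathsf D_{w_m}\operatorname{avg}_n(r_n-b)Z_{mn}\big\rangle+O(\kappa e^2).$$

The norm of the middle term, averaged over $m$, is at most $\kappa e\,e_\square$. Indeed, take $v_n$ proportional to $r_n-b$ in the cut norm, and choose the signs $u_m$ separately for each of the $K+1$ coordinates. Averaging (9) over $n$ and using (10), we get

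$$e_{\rm r}'\le(1-h\theta)e_{\rm r}+h\kappa\big(e(e+e_\square)+\zeta\big). \tag{14}$$

Column errors thus affect the rows only at second order, which allows the induction to close.

**Closing the induction.** Fix $\kappa\ge1$ large enough for (11)–(14), and put $U=\kappa\max(\Lambda,U_0)$. Choose $M_0\ge\Lambda^{21}$ so that Lemma 4 applies and $78U^5\zeta\le1$. When $\rho<1/2$ we have $U=\kappa\Lambda$, so $M_0=\Lambda^{21}$ suffices. We maintain

$$e_{\rm r}\le2U\zeta,\qquad e_{\rm c}\le4U^2\zeta,\qquad e_\square\le7U^3\zeta.$$

If these bounds hold at all earlier boundaries, then $e(e+e_\square)\le78U^5\zeta^2\le\zeta$ there. Now (14) gives the first bound at the next boundary, (12) and Lemma 4 give the second, and (13) gives the third. By (11), $|r_n-b|\le6U^3\zeta\le\theta/2$.

Finally, let $\phi_m$ be the fraction of entries in row $m$ that are at least $K-4$. By (9) and the choice of $K$,

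$$\phi_m'\le(1-h\theta)\phi_m+h(\theta/4+\zeta).$$

Hence $\phi_m\le1/2$ at every boundary. Since $b<1$, this implies $w_m\le K-3$. ∎

*Proof of Theorem 2.* Let $\mathcal T$ be the first round in which some $w_m>K$ or some $r_n>b+3\theta/4$. A Bernoulli$(p)$ variable is dominated by Poisson$(-\ln(1-p))$. Before $\mathcal T$, all routing probabilities are at most $K/(a-1)$, so the arrivals at each server are conditionally dominated by Poisson$(\beta+\theta)$. Up to time $\mathcal T$, each queue is therefore dominated by a stationary queue with this input.

In particular, $\mathbb P(Q_n(t)>\xi,\ t\le\mathcal T)\le Ce^{-c\xi}$. Applying Lemmas 3 and 5 block by block gives $\mathbb P(\mathcal T\le T)\le Te^{-c\xi}$. Since always $Q_n(t)\le aT$ for $t<T$, the formula for the stationary mean in Appendix A yields

$$\mathbb E\,Q_n(t)\le\frac{(\beta+\theta)(2+\beta+\theta)}{2(\mu-\beta-\theta)}+aT^2e^{-c\xi}.$$

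For large $\Lambda$, the first term is below $3/(2(1-\rho))$. For $T\le\exp(M^{1/25})$, the second is below $1/2$. ∎

## 6 Discussion

TWF accounts for the jobs that other dispatchers send in the current round. It does not account for the effect of its choices on what is observed later. With shared arrays, one high reading stops all traffic to a server, and with it all feedback from jobs. The resulting loss is avoidable: uniformly random routing uses no information, and the domination argument above gives it $B(T)\le2/(1-\rho)$ for all $T$.

Our results are consistent with the stability theorem and the simulations of [5]. They do not cover unsplittable dispatching, random arrival counts, or $\mu\ge1$. The required system sizes are far beyond practical ones, and we have not optimized their exponents.

Three questions remain. Does Theorem 2 hold over an infinite horizon? Can the factor $\Lambda^{o(1)}$ be removed from Theorem 1(a)? Does Theorem 1(b) hold at every load?

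## Appendix A: A Queue with Poisson Arrivals

The facts used about $\pi_r$ are classical, and (7) is an instance of the ladder-height representation [2]. For $r\le\bar r$, the queue is a reflected random walk with negative drift and exponential moments, uniformly in $r$. It has a stationary law with exponential tails, and monotone coupling shows that this law increases stochastically with $r$. A copy started at $q$ and a stationary copy meet by the time the larger one empties. After $\ell$ rounds, their laws are therefore within total variation distance $Ce^{Cq-c\ell}$.

For an integer $y\ge0$,

$$\mathbb E\,u^{(y-s)^+}=\sigma^y+(1-\sigma)u\,\frac{u^y-\sigma^y}{u-\sigma}.$$

Take $y=Q+g$ in stationarity. Using $\mathbb E\sigma^y=\pi_r(0)$ and $(1-\sigma)/\sigma=1/\mu$, we obtain

$$\mathbb E\,u^Q=\pi_r(0)\Big(1-\frac{u(1-\mathbb E u^g)}{\mu(1-u)}\Big)^{-1}=\frac{\pi_r(0)}{1-\sum_{j\ge1}f_r(j)u^j}.$$

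Since $f_r$ has total mass $r/\mu$, this proves (7). It also shows that the stationary mean is $r(2+r)/(2(\mu-r))$. The first two derivatives of $f_r$ are bounded in $\ell_1$, and $\|f_r\|_1\le\bar r/\mu<1$. Differentiating (7) term by term bounds the first two derivatives of $\pi_r$.

## Appendix B: Proof of Lemma 3

A *hit* of the pair $(m,n)$ is a job sent from $m$ to $n$, or a sample of $n$ by $m$. A *line* is a row or a column of the array. Quantities without a time argument refer to the start of the block. Each exceptional event below has probability at most $e^{-c\xi}$, and there are only polynomially many in $M$.

**The rates change little.** Each row receives $\tau(\lambda+d)\le2hN$ hits. By (8), each $w_m$ changes by at most $\kappa h$, and so stays below $K$. A job therefore goes to any given server with probability at most $K/(a-1)$. Each pair receives at most $3K/M$ hits per round in conditional expectation.

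Outside an exceptional event, every column receives at most $6K\tau$ hits. At most a $\kappa h$ fraction of any line then changes. The average of $|D_{mn}(t)-D_{mn}|$ over every line is consequently at most $\kappa h$. In particular, $|r_n(t)-r_n|\le\kappa h\le\theta/4$.

**Repeated hits are rare.** Call a hit *repeated* if its pair was hit earlier in the block. Reveal the hits in order. On the preceding event, the conditional probabilities of repeated hits in a column sum to at most $\tau\cdot6K\tau\cdot3K/M\le\kappa h^2M$. In a row, each hit is repeated with conditional probability at most $\kappa h$, and these probabilities sum to at most $\kappa h^2N$.

Since $h^2M\ge\xi$, Freedman's inequality shows that, outside an exceptional event, every line has at most $\kappa h^2$ repeated hits per entry. Define

$$Y_{mn}=\sum_{\text{hits of }(m,n)}(\mathbf 1_{\text{reading}}-X_{mn}).$$

The difference between $Y_{mn}$ and $X'_{mn}-X_{mn}$ has norm at most twice the number of repeated hits of that pair. It is thus at most $\kappa h^2$ in all three norms.

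**The hits concentrate.** Let

$$\widehat Y_{mn}=\sum_t\Big[\frac{\lambda D_{mn}(t)}{a-1}(\mathbf 1_{Q_n(t)}-X_{mn})+\eta(\mathbf 1_{Q_n(t+1)}-X_{mn})\Big].$$

Then $Y-\widehat Y$ is a sum of martingale differences. Fix a coordinate. Outside exceptional events, we have three bounds.

- A column sum has predictable variance at most $3K\tau$. By Freedman's inequality, its absolute value is at most $\sqrt{K\tau\xi}$.
- A row sum involves at most $2hN$ hits. By Azuma–Hoeffding, its absolute value is at most $\sqrt{hN\xi}$.
- A sum with fixed signs $u_mv_n$ involves at most $2\tau N$ hits. It exceeds $CN\sqrt\tau$ in absolute value with probability at most $8^{-N}$. A union bound covers all $2^{M+N}\le4^N$ choices of signs.

By convexity, the cut norm is attained at signs. All three norms of $Y-\widehat Y$ are therefore at most $h\kappa\sqrt{\xi/\tau}$. Replacing $\lambda D_{mn}(t)/(a-1)$ by $D_{mn}/M$ in $\widehat Y$ costs a further $\kappa h^2$.

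**The queues mix.** Fix a server $n$. If some column exceeds $6K\tau$ hits, feed this server with Poisson$(r_n)$ arrivals from the next round on. This changes the process only on an exceptional event.

By Le Cam's bound, the conditional law of the arrivals in every round is now within $\kappa h$ of Poisson$(r_n)$. It is also dominated by Poisson$(\bar r)$. Outside an exceptional event, the queue therefore stays at most $2\xi$.

Take $\ell=\lceil C\xi\rceil$. Given any past with $Q_n(t)\le2\xi$, Appendix A shows that the law of $Q_n(t+\ell)$ is within $\kappa h\ell+e^{-\xi}$ of $\pi_{r_n}$. Split the rounds into residue classes modulo $\ell$, and apply Azuma–Hoeffding to each class. Outside an exceptional event, the block averages of $\mathbf 1_{Q_n(t)}$ and of $\mathbf 1_{Q_n(t+1)}$ differ from $\pi_{r_n}$ in norm by at most

$$\kappa\big(\sqrt{\ell\xi/\tau}+h\ell+\ell/\tau\big)\le\kappa\xi M^{-1/3}.$$

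Substitute these averages in $\widehat Y$, and use $\tau\eta=h\theta$ and $D_{mn}X_{mn}=\mathsf D_{w_m}X_{mn}$. This gives (9), with all three norms of $E$ at most $\kappa M^{-17/60}$. Since $K=O(\ln M)$, this is at most $\zeta$. ∎
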